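\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\nn}{\mathsf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}

\title{Switching Costs in High-Dimensional Convex Optimization:\\
A Complete Characterization by the Modulus of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

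\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization against an oblivious adversary when every change of the decision costs one unit. Mini-batching gives regret of order $T^{2/3}$. The known algorithms that approach $\sqrt T$ read the entire loss function and pay a power of the dimension, so they give no improvement in high dimension. We ask when the rate $T^{2/3}$ can be beaten regardless of the dimension, and whether the gradient at the played point is enough feedback to do so.

We answer both questions up to constant factors. If the gradients have modulus of continuity $\omega$ and the domain is a high-dimensional ball, or any body with a comparably smooth boundary, the minimax regret with $S$ switches is
\[
\Theta\Biggl(\sqrt T+\frac TS\Bigl(\int_{1/\sqrt S}^\infty\frac{\sqrt{\omega(r)}}{r^{3/2}}\,dr\Bigr)^2\Biggr),
\]
both with gradient feedback and with full information. With unit switching costs, the rate is $\Theta(\sqrt T\log T)$ for smooth losses and $\Theta(T^{2/(3+\nu)})$ for $\nu$-H\"older gradients with $\nu<1$. Thus the logarithm is necessary, and every exponent between $1/2$ and $2/3$ occurs. Our algorithm \proc{DyadicSteering} is a mini-batch gradient method with random update times. It builds on the steering principle that Cesa-Bianchi et al.\ (2026) introduced for feedback graphs. For nonsmooth losses on arbitrary bodies, we show that one additional gradient per switch suffices to match the best known full-information bound.
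\end{abstract}

\section{Introduction}

A gradient method changes its parameters after every example. When the parameters describe a deployed model, each change has a fixed price, however small the change is. Online convex optimization with switching costs models this situation. In each of $T$ rounds a learner picks a point of a convex set $\cK\subset\R^d$ and suffers a convex loss that an adversary fixed before play. The learner either pays one unit whenever its point changes or must respect a budget of $S$ changes.

For finitely many actions, the effect of switching costs depends on the feedback. The rate is $\sqrt T$ with full information \cite{KV05,GVW10} and about $T^{2/3}$ with bandit feedback \cite{ADT12,DDKP14}. Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren \cite{CCC26} located the boundary among feedback graphs: up to logarithms, the rate $\sqrt T$ survives exactly when any two actions can be compared while playing one of them.

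The usual feedback in convex optimization is the gradient at the played point. It compares that point with every other point, but only approximately, with an error governed by the smoothness of the loss. Gradient descent \cite{Zin03} on $S$ mini-batches has regret $O(T/\sqrt S)$, which gives $T^{2/3}$ under unit costs. Algorithms that see the whole loss function achieve $\widetilde O(\sqrt T+\sqrt d\,T/S)$ \cite{AKST24}, which is no better once $d\ge S$. We therefore ask: \emph{which convex losses can be learned faster than by mini-batching in every dimension, and how much is lost by observing only gradients?}

There are two reasons to expect a negative answer. Replacing a loss by its tangent at the played point makes the adversary adaptive, and against adaptive adversaries $T/\sqrt S$ is optimal even for linear losses \cite{CYLK20}. Moreover, existing lazy algorithms keep their point by coupling consecutive probability distributions. The noise that makes such a coupling succeed grows with the dimension.

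\paragraph{Contributions.}
We determine the minimax regret for every degree of smoothness. Suppose that the gradients have norm at most one and satisfy $\|\nabla f_t(x)-\nabla f_t(y)\|\le\omega(\|x-y\|)$, for a concave modulus $\omega\le2$ with $\omega(1)\ge1$. Put
\begin{equation}\label{eq:delta}
I(S)=\int_{1/\sqrt S}^\infty\frac{\sqrt{\omega(r)}}{r^{3/2}}\,dr,
\qquad
\Delta(S)=\frac TS\,I(S)^2 .
\end{equation}

\begin{theorem}[Characterization]\label{thm:char}
Let $\cK$ be the Euclidean unit ball, or any regular domain in the sense of Definition~\ref{def:regular}, of dimension $d\ge T^2$. With gradient feedback as well as with full information, the minimax regret is
\begin{enumerate}
\item $\Theta\bigl(\sqrt T+\Delta(S)\bigr)$ under a budget of $S$ switches;
\item $\Theta\bigl(\min_S\{S+\Delta(S)\}\bigr)$ under unit switching costs.
\end{enumerate}
The constants do not depend on $\omega$, and the upper bounds hold in every dimension.
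\end{theorem}

Evaluating the integral gives the following rates. In the middle row the constants depend on $\nu\in(0,1)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Losses & $\omega(r)$ for $r>0$ & Budget $S$ & Unit costs\\
\hline
Lipschitz & $2$ & $T/\sqrt S$ & $T^{2/3}$\\
$\nu$-H\"older gradients & $\min\{r^\nu,2\}$ & $\sqrt T+T/S^{(1+\nu)/2}$ & $T^{2/(3+\nu)}$\\
Smooth & $\min\{r,2\}$ & $\sqrt T+T\log^2(eS)/S$ & $\sqrt T\log T$\\
\hline
\end{tabular}
\end{center}
For $\beta$-smooth losses with $1\le\beta\le\sqrt S$, the rate is $\sqrt T+\beta T\log^2(eS/\beta^2)/S$. To our knowledge, no dimension-free bound better than $T/\sqrt S$ was known for smooth convex losses, even with full information. The theorem also shows that gradient feedback costs only a constant factor in high dimension.

When the dimension is small compared with $S$, full information gives a better bound than mini-batching without any smoothness. Our second result obtains that bound from first-order information.

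\begin{theorem}[Arbitrary losses and domains]\label{thm:cuts}
Let $\cK$ be any convex body in the unit ball of $\R^d$, and let the losses be convex with subgradients of norm at most one. Some learner switches at most $S$ times and has regret $O\bigl(\sqrt T+\sqrt{d\log(eT)}\,T/S\bigr)$. It observes a subgradient at the played point in every round, and one further subgradient in at most $S/2$ rounds.
\end{theorem}

\paragraph{Challenges and techniques.}
A learner that updates once per block is charged for the square of the block's average gradient. Following \cite{CCC26}, we earn this charge back inside the block by moving in response to recent observations. Three difficulties are specific to convex losses.
\begin{enumerate}[wide=0pt]
\item \emph{Curvature.} A move in a noisy direction increases a convex loss even if its mean is zero. The size and duration of a move must therefore match the time over which the gradient persists, and this time is unknown. We try a random dyadic time scale in each block, with probabilities chosen so that each scale covers the losses of the next coarser one.
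\item \emph{The boundary.} Near the boundary, the learner cannot move outward, so it cannot earn the charge in the normal direction. We add an entropy of the constraint slack to the regularizer. This reduces the charge in the direction where moves are restricted.
\item \emph{Matching every scale.} An adversary with one time scale misses the logarithms. We superimpose moving averages of one random sequence. Their contributions to the total gradient add up, whereas a single switch can exploit only a few of them.
\end{enumerate}

\paragraph{Related work.}
The closest work in technique is \cite{CCC26}. Both the idea of paying for a block update by steering and the use of a random dyadic scale for this purpose come from that paper. Gan \cite{Gan26} uses a related detour mechanism to find the exact logarithmic factor for bandits with switching costs. Predicting the second half of a random dyadic window from its first half is the basic step of selective prediction \cite{Dru13,QV19}. Bounding a weakly smooth function by a quadratic plus a constant is standard in offline optimization \cite{DGN14}.

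Convex optimization with few switches and full information was studied by Anava, Hazan, and Mannor \cite{AHM15}. Sherman and Koren \cite{SK21} established the dependence $T/S$ on the budget, with dimension-dependent upper bounds. Agarwal, Kale, Singh, and Thakurta improved these bounds, first for smooth losses \cite{AKST23} and then for all Lipschitz losses \cite{AKST24}. Like \cite{AKST24}, our proof of Theorem~\ref{thm:cuts} uses strongly log-concave exponential weights. Lower bounds that limit the profit from each switch appear in \cite{AT21,SK21}, and multiscale adversaries appear in \cite{DDKP14}.

For smooth i.i.d.\ losses, Dekel, Gilad-Bachrach, Shamir, and Xiao \cite{DGSX12} showed that batches of length $h$ add only $O(h)$ to the regret. For adversarial losses and prescribed batch boundaries, Qiao and Wu \cite{QW26} show that the optimal regret is governed by the Euclidean norm of the batch lengths, which is $\sqrt{hT}$ for equal batches. Theorem~\ref{thm:char} shows that random boundaries restore the i.i.d.\ guarantee for arbitrary smooth sequences, up to a squared logarithm that cannot be removed.

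\section{Technical overview}

This section explains the two bounds informally for smooth losses, ignoring the boundary. The proofs are in Sections~\ref{sec:alg}--\ref{sec:lower}.

\subsection{Steering at every time scale}
Divide time into blocks of length $h\approx T/S$. Fix an anchor $x$ for a block, and let $g_t=\nabla f_t(x)$. Cut the block into $2^i$ equal windows. Let $M_i$ be the window length times the mean, over these windows, of the squared norm of the average gradient. Gradient descent on block averages with step $\eta$ has regret of order $h/\eta$, plus a charge $\eta M_0$ for each block.

Now pick two sibling windows of depth $i$ at random. Measure the average gradient $a$ on the first, and play $x-ca$ on the second. The parallelogram law and smoothness bound the expected change in loss by
\[
-cM_{i-1}+c\bigl(1+O(c)\bigr)M_i .
\]
A probe at depth $i$ thus replaces a charge at depth $i-1$ by a slightly larger charge at depth $i$. After $J\approx\log S$ steps the charge is negligible, because $M_J\le h2^{-J}$. To keep the product of the $J$ factors bounded, we need $c\approx1/J$. To switch only twice per block, we use each depth with probability about $1/J$. The probes therefore pay for a step $\eta\approx1/J^2$, and the term $h/\eta$ becomes $T\log^2S/S$.

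For a general modulus, a probe at depth $i$ has length about $r_i=2^{i/2}/\sqrt S$ and meets curvature $\omega(r_i)/r_i$. The factor $J$ is replaced by $\sum_i\sqrt{\omega(r_i)/r_i}$, a discretization of $I(S)$.

\subsection{Lower bounds}
Let $\xi_1,\xi_2,\ldots$ be random orthonormal vectors. The linear part of our loss is a sum of $J$ moving averages of this sequence, over geometrically spaced lengths. A convex penalty discourages large moves, and we scale the averages so that each offers a profit of about $\gamma$ per switch. A move of a given size profits only from the averages of comparable scale, so $S$ switches earn $O(\gamma S)$.

Over a long period, however, all the averages sum to nearly the same vector. The best fixed point then earns about $J\sqrt{\gamma T}$. Optimizing $\gamma$ leaves regret of order $TJ^2/S$.

\section{Setting and main result}

\subsection{Problem setting and notation}
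We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the unit ball of $\R^d$, and $\Pi$ for the projection onto the compact convex domain $\cK\subseteq\B$. For a positive semidefinite matrix $A$, let $\ip vw_A=\ip v{Aw}$ and $\|v\|_A^2=\ip vv_A$. Also $z_+=\max\{z,0\}$ and $[T]=\{1,\ldots,T\}$.

Before play, the adversary fixes convex functions $f_1,\ldots,f_T$ on $\cK$, together with a subgradient $\nabla f_t(x)$ at each point. In round $t$ the learner plays a possibly random $x_t\in\cK$. It then observes $\nabla f_t(x_t)$ under \emph{gradient feedback}, and all of $f_t$ under \emph{full information}. Define
\[
N_T=\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\},
\qquad
\Reg_T=\E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\cK}\sum_{t=1}^Tf_t(u).
\]
Fix a class of losses, known to the learner along with $T$. For $S\in[T]$, let $V(T,S)$ be the minimax value of $\Reg_T$ over learners that satisfy $\E N_T\le S$ on every sequence. Let $W(T)$ be the minimax value of $\Reg_T+\E N_T$.

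\subsection{Moduli and regular domains}
A \emph{modulus} is a nondecreasing concave function $\omega:[0,\infty)\to[0,2]$ with $\omega(0)=0$ and $\omega(1)\ge1$. It may jump at zero. By concavity, $\omega$ is subadditive and continuous on $(0,\infty)$, the ratio $\omega(r)/r$ is nonincreasing, and $\omega(r)\ge\min\{r,1\}$. In particular,
\begin{equation}\label{eq:Irange}
4\le I(S)^2\le8\sqrt S .
\end{equation}
The class $\cF_\omega$ consists of the convex losses with $\|\nabla f(x)\|\le1$ and $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ on $\cK$. Since $f(y)-f(x)\le\ip{\nabla f(y)}{y-x}$, every such loss satisfies
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\|y-x\|\,\omega(\|y-x\|).
\end{equation}

\begin{definition}[Regular domain]\label{def:regular}
Let $L\ge1$. A set $\cK\subseteq\B$ is $(\omega,L)$-regular if $\cK=\{x:F(x)\le0\}$ for a differentiable convex $F:\R^d\to\R$ that has minimum value $-1$ and satisfies $\|\nabla F(x)-\nabla F(y)\|\le L\,\omega(\|x-y\|)$ on $2\B$.
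\end{definition}

For every modulus, the unit ball is regular with $L=8$. More generally, the closed $r$-neighborhood of any convex set $\mathcal C$ is regular with $L=8/r^2$, provided it lies in $\B$: take $F(x)=\operatorname{dist}(x,\mathcal C)^2/r^2-1$. We write $x_0$ for a minimizer of $F$. Since $\|\nabla F\|\le2L$ on $2\B$, a regular domain contains the ball of radius $1/(2L)$ around $x_0$.

\subsection{Main result}
\begin{restated}[Characterization, restated]
Let $\omega$ be a modulus, let $\cK\subset\R^d$ be $(\omega,L)$-regular, and let the losses range over $\cF_\omega$. Under either feedback model and for every $S\in[T]$, the two ratios
\[
\frac{V(T,S)}{\sqrt T+\Delta(S)}
\qquad\text{and}\qquad
\frac{W(T)}{\min_{S'\in[T]}\{S'+\Delta(S')\}}
\]
are at most $2^{16}L$. If $d\ge T^2$, they are at least $2^{-23}L^{-2}$.
\end{restated}

Some assumption on the domain is needed, even for linear losses. Take the cube $[-d^{-1/2},d^{-1/2}]^d$ with $d=4S$ dividing $T$. In the $j$-th of $d$ equal epochs, let the loss be the $j$-th coordinate times a random sign. The best point has loss $-T/\sqrt d$. The learner's first point in an epoch has expected loss zero, and switching within the epoch saves at most $2T/d^{3/2}$. The regret is therefore at least $T/(4\sqrt S)$.

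\subsection{Background}\label{sec:background}
The following facts are used only for Theorem~\ref{thm:cuts}. By the Brascamp--Lieb inequality \cite{BL76}, a density on a convex body proportional to $\exp(-D^2\|u\|^2/2-Z(u))$, with $Z$ convex, has covariance at most $D^{-2}\mathrm{Id}$. Its one-dimensional marginals are log-concave. A real log-concave variable $X$ with mean zero and variance $\sigma^2$ satisfies $\mathbb P(|X|>t\sigma)\le e^{1-t}$ \cite[Section~5]{LV07}. Integrating this tail bounds $\E X^4/\sigma^4$ and $\E[X^2e^{|X|/(2\sigma)}]/\sigma^2$ by constants. H\"older's inequality and Taylor's formula then give an absolute constant $C\ge1$ such that
\begin{equation}\label{eq:logconcave}
\E X_+\ge\sigma/C,
\qquad\text{and}\qquad
\E e^X\le1+C\sigma^2\quad\text{if }\sigma\le\tfrac12 .
\end{equation}

\section{The algorithm for regular domains}\label{sec:alg}

\subsection{Anchors and local metrics}
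The state of the algorithm is a vector $\theta\in\R^d$. Let $\phi(s)=s\log s-2s$ on $[0,1]$, with $\phi(0)=0$, and define
\[
\psi(x)=\tfrac12\|x\|^2+\phi(-F(x)),
\qquad
\Phi(\theta)=\max_{x\in\cK}\{\ip\theta x-\psi(x)\}.
\]
Because $\phi$ is convex and decreasing, $\psi$ is strictly convex. We call the maximizer $x$ the \emph{anchor} of $\theta$. Its slack, normal, and \emph{local metric} are
\[
s=-F(x),\qquad \nn=\nabla F(x),\qquad A=\mathrm{Id}-\frac{\nn\nn^{\mathsf T}}{s+\|\nn\|^2}.
\]
For a comparator $u\in\cK$, we use the potential $\Psi_u(\theta)=\Phi(\theta)-\ip\theta u+\psi(u)$. The next lemma, proved in Appendix~\ref{app:geometry}, says that the same matrix $A$ measures the charge for an update and describes the moves available to the learner.

\begin{lemma}[Local geometry]\label{lem:geometry}
The slack is positive, and $\|Av\|\le\|v\|_A\le\|v\|$ for all $v$. For $u\in\cK$, $\|v\|\le\frac14$, and $f\in\cF_\omega$:
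\begin{enumerate}
\item $\Psi_u\ge0$ and $\Psi_u(0)\le\frac52$;
\item $\Psi_u(\theta+v)\le\Psi_u(\theta)+\ip v{x-u}+\|v\|_A^2$;
\item $f(\Pi(x+Av))\le f(x)+\ip{\nabla f(x)}v_A+4L\,\|Av\|\,\omega(\|Av\|)$.
\end{enumerate}
\end{lemma}

\subsection{The main loop}
Blocks have length $h$, a power of two, and the last block is padded with zero losses. The \emph{windows of depth $i$} are the $2^i$ consecutive intervals of length $h2^{-i}$ that partition a block. Each block is used either to update the anchor or to make one probe.

\begin{algorithm}[ht]
\caption{\proc{DyadicSteering}}
\begin{algorithmic}[1]
\REQUIRE Block length $h$; step $\eta$; probabilities $p_1,\ldots,p_J$ with sum $\frac12$; sizes $c_1,\ldots,c_J$.
\STATE Set $\theta\gets0$.
\FOR{each block}
\STATE Compute the anchor $x$ and the local metric $A$ of $\theta$.
\STATE Draw $i\in\{0,\ldots,J\}$ with probabilities $\frac12,p_1,\ldots,p_J$.
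\IF{$i=0$}
\STATE Play $x$ throughout, let $\bar g$ be the average observed gradient, and set $\theta\gets\theta-\eta\bar g$.
\ELSE
\STATE Draw a window of depth $i-1$ uniformly. Play $x$ except on its second half.
\STATE Let $a$ be the average gradient observed on its first half.
\STATE On its second half, play $\Pi(x-c_iAa)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The times at which the algorithm may switch do not depend on the losses, and it uses the feedback only through averages over intervals.

\subsection{Parameters and guarantee}
If $S<4$, play a fixed point. Otherwise let $h$ be the power of two in $[4T/S,8T/S)$, and let $J=\min\{\log_2h,\lfloor\log_2S\rfloor\}$. For $1\le i\le J$, put
\[
r_i=\frac{2^{i/2}}{\sqrt S},\qquad
\beta_i=\frac{4L\,\omega(r_i)}{r_i},\qquad
\Gamma=\sum_{j=1}^J\sqrt{\beta_j},\qquad
p_i=\frac{\sqrt{\beta_i}}{2\Gamma},
\]
\[
\eta=\min\Bigl\{\frac1{16\Gamma^2},\frac h{\sqrt T}\Bigr\},\qquad
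\eta_i=\eta\Bigl(1+2\sum_{j=1}^{i-1}p_j\Bigr),\qquad
c_i=\frac{\eta_i}{p_i}.
\]
Thus $\eta_1=\eta$, and the same formula gives $\eta_{J+1}=2\eta$. Since $r_i\le1$, we have $\beta_i\ge4$. Hence
\begin{equation}\label{eq:small}
\eta\le c_i\le\frac{4\eta\Gamma}{\sqrt{\beta_i}}\le\frac1{4\Gamma\sqrt{\beta_i}}\le\frac14 ,
\end{equation}
so Lemma~\ref{lem:geometry} applies to every update and every probe.

\begin{theorem}[Regular domains]\label{thm:upper}
On an $(\omega,L)$-regular domain of any dimension, and for all losses in $\cF_\omega$, \proc{DyadicSteering} never makes more than $S$ switches and satisfies
$\Reg_T\le11\sqrt T+2^{15}L\,\Delta(S)$.
\end{theorem}

\section{Analysis of \proc{DyadicSteering}}

Throughout this section, $\E_b$ denotes expectation conditional on the history before block $b$. Under this conditioning $\theta$, $x$, and $A$ are fixed. Because the adversary is oblivious, so are the anchor gradients $g_t=\nabla f_t(x)$ for all rounds of the block, whether or not they are observed. Let $\bar g$ be their average.

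\subsection{Reduction to a single block}
\begin{proposition}[Block guarantee]\label{prop:block}
In every block,
\[
\E_b\sum_t\bigl(f_t(x_t)-f_t(x)\bigr)\le-\eta h\|\bar g\|_A^2+h\Bigl(2\eta2^{-J}+\frac{\Gamma^2}{2S}\Bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $S<4$, the regret is at most $2T\le2\Delta(S)$ by \eqref{eq:Irange}. For $S\ge4$, there are at most $S/4+1\le S/2$ blocks, of total length at most $T+h\le3T$. An update causes at most one switch and a probe at most two, so $N_T\le S$.

Fix $u\in\cK$, and let $\theta'$ be the state after block $b$. An update has probability $\frac12$, so convexity and Lemma~\ref{lem:geometry}(ii) give
\[
\sum_t\bigl(f_t(x)-f_t(u)\bigr)\le h\ip{\bar g}{x-u}
\le\frac{2h}\eta\,\E_b\bigl[\Psi_u(\theta)-\Psi_u(\theta')\bigr]+\eta h\|\bar g\|_A^2 .
\]
Adding Proposition~\ref{prop:block} cancels the last term. We sum over blocks and use Lemma~\ref{lem:geometry}(i) to obtain
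\[
\Reg_T\le\frac{5h}\eta+6\eta T2^{-J}+\frac{3T\Gamma^2}{2S}.
\]
The first term is at most $5\sqrt T+80h\Gamma^2\le5\sqrt T+640\,T\Gamma^2/S$. Since $2^{-J}\le1/h+2/S$ and $12\eta\le\Gamma^2$, the second is at most $6\sqrt T+T\Gamma^2/S$. Hence $\Reg_T\le11\sqrt T+643\,T\Gamma^2/S$.

Finally, the monotonicity of $\omega$ gives
\[
\int_{r_i}^{\sqrt2\,r_i}\frac{\sqrt{\omega(r)}}{r^{3/2}}\,dr
\ge2\bigl(1-2^{-1/4}\bigr)\sqrt{\frac{\omega(r_i)}{r_i}}
\ge\frac17\sqrt{\frac{\beta_i}L}.
\]
Summing over $i$ yields $\Gamma^2\le49L\,I(S)^2$, and $643\cdot49<2^{15}$.
\end{proof}

\subsection{Proof of the block guarantee}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $m_i$ be the mean, over the windows of depth $i$, of the squared $A$-norm of the window average of $g_t$. Put $M_i=h2^{-i}m_i$. Then $M_0=h\|\bar g\|_A^2$ and $M_J\le h2^{-J}$.

\emph{One depth.} Condition on a depth $i\ge1$. Let $a$ and $a'$ be the averages of $g_t$ over the two halves of the chosen window. Since
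\[
\ip a{a'}_A=2\bigl\|\tfrac12(a+a')\bigr\|_A^2-\tfrac12\bigl(\|a\|_A^2+\|a'\|_A^2\bigr),
\]
averaging over the window gives $\E\ip a{a'}_A=2m_{i-1}-m_i$. Also $\E\|a\|_A^2\le2m_i$.

For every $r\ge0$ we have $4Lr\omega(r)\le\beta_i(r^2+r_i^2)$. For $r\le r_i$ this follows from the monotonicity of $\omega$, and for $r\ge r_i$ from that of $\omega(r)/r$. By Lemma~\ref{lem:geometry}(iii) with $v=-c_ia$, each round of the second half satisfies
\[
f_t(x_t)-f_t(x)\le-c_i\ip a{g_t}_A+\beta_ic_i^2\|a\|_A^2+\beta_ir_i^2 .
\]
In all other rounds $x_t=x$. The second half has $h2^{-i}$ rounds, so the expected total difference at depth $i$ is at most
\[
-c_i(M_{i-1}-M_i)+2\beta_ic_i^2M_i+h\beta_i/S .
\]

\emph{All depths.} We multiply by $p_i$ and use $p_ic_i=\eta_i$. Since $\eta_i\le2\eta$ and $\eta\le1/(16\Gamma^2)=p_i^2/(4\beta_i)$, the coefficient of $M_i$ is
\[
\eta_i+\frac{2\beta_i\eta_i^2}{p_i}\le\eta_i+\frac{8\beta_i\eta^2}{p_i}\le\eta_i+2\eta p_i=\eta_{i+1}.
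\]
The sum over depths therefore telescopes:
\[
\E_b\sum_t\bigl(f_t(x_t)-f_t(x)\bigr)
\le\sum_{i=1}^J\bigl(\eta_{i+1}M_i-\eta_iM_{i-1}\bigr)+\frac hS\sum_{i=1}^Jp_i\beta_i
\le2\eta M_J-\eta M_0+\frac{h\Gamma^2}{2S}.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

The following bound is linear in the number of switches, so it applies to both budgets and costs.

\begin{proposition}\label{prop:lower}
Let $\cK$ be $(\omega,L)$-regular with $d\ge T^2$, let $S\in[T]$, and put $\varepsilon=1/300$. There is a distribution on sequences of losses in $\cF_\omega$ under which every learner with full information satisfies
\[
\E\,\Reg_T\ge\frac1{4L^2}\Bigl[\varepsilon^2\Delta(S)\Bigl(1-\frac{\E N_T}{2S}\Bigr)-2L\sqrt T\Bigr].
\]
\end{proposition}

We work on $\cK'=2L(\cK-x_0)$, which satisfies $\B\subseteq\cK'\subseteq4L\B$, and bound the regret there from below by the bracket. This suffices: if $f$ belongs to $\cF_\omega$ on $\cK'$, then $x\mapsto(2L)^{-2}f(2L(x-x_0))$ belongs to $\cF_\omega$ on $\cK$, because $\omega(2Lr)\le2L\omega(r)$. We abbreviate $I=I(S)$ and $\Delta=\Delta(S)$.

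\subsection{Choosing the scales}
Define $\rho_0>0$, $w_0$, and $\gamma$ by
\[
\rho_0^3\,\omega(\rho_0)=\frac{4\varepsilon^2I^2}{S^2},
\qquad w_0=\omega(\rho_0),
\qquad\gamma=\frac{T\rho_0^3w_0}4=\frac{\varepsilon^2\Delta}S .
\]
By \eqref{eq:Irange} and $\omega(1)\ge1$, we have $\rho_0\le1$. For $j\ge1$, as long as $\omega$ attains the value $w_j=2^jw_0$, let $\rho_j$ be the smallest radius where it does so. There are finitely many such scales, and
\[
\rho_{j+1}\ge2\rho_j,\qquad\sum_jw_j\le4 .
\]
Scale $j$ receives the length $\ell_j=\lfloor\gamma/(\rho_jw_j)\rfloor$. The largest is $\ell_0=\lfloor T\rho_0^2/4\rfloor$.

\begin{lemma}[The scales capture the integral]\label{lem:scales}
The sum $\Lambda=\sum_jw_j\sqrt{\ell_j}$ satisfies $\Lambda\ge\varepsilon\Delta/(6\sqrt T)-4$.
\end{lemma}
\begin{proof}
Suppose that $\rho_0>S^{-1/2}$. Then $w_0\le4\varepsilon^2I^2/\sqrt S$, so the part of the integral \eqref{eq:delta} below $\rho_0$ is at most $2\sqrt{w_0}\,S^{1/4}\le4\varepsilon I$. In every case, therefore, the integral over $[\rho_0,\infty)$ is at least $I/2$.

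Between $\rho_j$ and the next radius, or beyond $\rho_j$ if it is the last, we have $\omega\le2w_j$. This range contributes at most $3\sqrt{w_j/\rho_j}$, so $\sum_j\sqrt{w_j/\rho_j}\ge I/6$. Using $\sqrt{\lfloor z\rfloor}\ge\sqrt z-1$, we get $\Lambda\ge\sqrt\gamma\,I/6-4$. Finally, $\sqrt\gamma\,I=\varepsilon\Delta/\sqrt T$.
\end{proof}

If $\ell_0=0$, then $\Lambda=0$ and the lemma gives $\varepsilon^2\Delta\le\sqrt T$. In that case zero losses prove Proposition~\ref{prop:lower}. Assume from now on that $\ell_0\ge1$.

\subsection{The losses}
Take $n=\lfloor\rho_0^{-2}\rfloor$ epochs of $H=\lfloor T/n\rfloor$ rounds, and give any remaining rounds zero loss. Since $\rho_0\le1$ and $T\rho_0^2\ge4$,
\begin{equation}\label{eq:epochs}
\tfrac12\le n\rho_0^2\le1,\qquad nH\ge T/2,\qquad H\ge2\ell_0 .
\end{equation}
Assign to each round $t$ its own set of $T$ coordinates. Independently for each $t$, let $\xi_t$ be a uniformly random coordinate vector from this set, with a uniformly random sign. The vectors $\xi_t$ are always orthonormal.

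Consider one epoch and number its rounds $1,\ldots,H$. Let $P$ be the projection onto the coordinates assigned to these rounds. Its losses are
\[
f_t(x)=\ip{v_t}x+\varphi(Px),
\]
where
\[
v_t=\frac1{16}\sum_{j:\ell_j\ge1}\frac{w_j}{\sqrt{\ell_j}}\sum_{q=\max\{1,\,t-\ell_j+1\}}^t\xi_q,
\qquad
\varphi(z)=\frac14\int_0^{(\|z\|-\rho_0)_+}\omega(r)\,dr .
\]
We also write $v_t=\sum_{q=1}^tk_{t-q}\xi_q$. The coefficients of scale $j$ have Euclidean norm $w_j/16$, so $\sum_mk_m^2\le1/16$ and $\|v_t\|\le1/4$.

\begin{lemma}\label{lem:member}
Every $f_t$ belongs to $\cF_\omega$.
\end{lemma}
\begin{proof}
The function $\varphi$ is convex, with subgradient $\chi(\|z\|)z/\|z\|$ (zero at the origin), where $\chi(r)=\omega((r-\rho_0)_+)/4$. Thus $\|\nabla f_t\|\le\frac14+\frac12$. Let $\|z\|\ge\|z'\|>0$ and $\delta=\|z-z'\|$. By subadditivity, $\chi(\|z\|)-\chi(\|z'\|)\le\omega(\delta)/4$. The unit vectors in the directions of $z$ and $z'$ differ by at most $\min\{2,\delta/\|z'\|\}$. Hence
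\[
\|\nabla\varphi(z)-\nabla\varphi(z')\|
\le\frac{\omega(\delta)}4+\frac{\omega(\|z'\|)}4\min\Bigl\{2,\frac\delta{\|z'\|}\Bigr\}
\le\frac34\,\omega(\delta).
\]
The last step uses the monotonicity of $\omega$ if $\|z'\|\le\delta$, and that of $\omega(r)/r$ otherwise. The case $z'=0$ is immediate.
\end{proof}

\begin{lemma}[The comparator]\label{lem:comparator}
For every realization, $\min_{u\in\B}\sum_tf_t(u)\le-\varepsilon^2\Delta+\sqrt T$.
\end{lemma}
\begin{proof}
Let $G=\sum_tv_t$ over one epoch. For $q\le H-\ell_0+1$, the coefficient of $\xi_q$ in $G$ is $\Lambda/16$. There are at least $H/2$ such indices, so $\|G\|\ge\sqrt{H/2}\,\Lambda/16$.

Let $u$ be the sum over epochs of the orthogonal vectors $-\rho_0G/\|G\|$. Then $\|u\|^2=n\rho_0^2\le1$, and all the penalties $\varphi(Pu)$ vanish. By \eqref{eq:epochs} and Lemma~\ref{lem:scales},
\[
-\sum_tf_t(u)\ge n\rho_0\sqrt{\frac H2}\,\frac\Lambda{16}
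\ge\frac{\sqrt T\,\Lambda}{46}
\ge\frac{\varepsilon\Delta}{276}-\sqrt T
\ge\varepsilon^2\Delta-\sqrt T.\qedhere
\]
\end{proof}

\begin{lemma}[The profit from a switch]\label{lem:profit}
Every learner that plays in $4L\B$ satisfies $\E\sum_tf_t(x_t)\ge-\frac\gamma2\,\E N_T-L\sqrt T$.
\end{lemma}
\begin{proof}
A \emph{stay} is a maximal interval within an epoch on which $x_t$ is constant. For rounds $\tau\le t$ of the same epoch, split $v_t$ according to whether its terms were drawn before round $\tau$:
\[
v_{\tau,t}=\sum_{q<\tau}k_{t-q}\xi_q,
\qquad
X_{\tau,t}=\ip{x_\tau}{v_t-v_{\tau,t}} .
\]
During a stay that begins at $\tau$, the loss is $\ip{v_{\tau,t}}{x_\tau}+\varphi(Px_\tau)+X_{\tau,t}$.

\emph{Terms drawn before the stay.} Let the stay have length $m$, and put $r=\|Px_\tau\|$. Scale $j$ contributes to $v_{\tau,t}$ a vector of norm at most $w_j/16$, and it contributes nothing once $t\ge\tau+\ell_j$. Summing over the stay gives
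\[
-\sum_t\ip{v_{\tau,t}}{x_\tau}
\le\frac r{16}\sum_{j:\rho_j\ge r/4}w_j\ell_j+\frac{mr}{16}\sum_{j:\rho_j<r/4}w_j .
\]
Since $w_j\ell_j\le\gamma/\rho_j$ and the radii at least double, the first term is at most $\gamma/2$. The second vanishes unless $r>4\rho_0$. In that case, since the $w_j$ double, it is at most
\[
\frac{mr}8\,\omega(r/4)\le\frac m4\int_{r/4}^{3r/4}\omega\le m\,\varphi(Px_\tau).
\]
Apart from the terms $X_{\tau,t}$, each stay therefore has loss at least $-\gamma/2$. For the first stay of an epoch the bound is zero, because $v_{1,t}=0$. Every other stay begins with a switch, so the total is at least $-\gamma N_T/2$.

\emph{Terms drawn during the stay.} Fix a round $\tau$. The point $x_\tau$ is independent of the vectors $\xi_q$ with $q\ge\tau$. Writing $x_\tau^{(q)}$ for its part on the coordinates assigned to round $q$, we get
\[
\sum_{t\ge\tau}\E X_{\tau,t}^2
=\frac1T\sum_{t\ge\tau}\sum_{q=\tau}^tk_{t-q}^2\,\E\|x_\tau^{(q)}\|^2
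\le\frac{\E\|x_\tau\|^2}{16T}\le\frac{L^2}T .
\]
Summing over $\tau$ and over all epochs gives $\sum_{\tau,t}\E X_{\tau,t}^2\le L^2$. Let $\tau(t)$ be the first round of the stay containing $t$. The Cauchy--Schwarz inequality yields
\[
\E\sum_t|X_{\tau(t),t}|\le\Bigl(T\sum_{\tau,t}\E X_{\tau,t}^2\Bigr)^{1/2}\le L\sqrt T.\qedhere
\]
\end{proof}

Since $\gamma=\varepsilon^2\Delta/S$, Lemmas~\ref{lem:member}--\ref{lem:profit} prove Proposition~\ref{prop:lower}.

\subsection{Proof of the characterization}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
It suffices to prove the upper bounds for gradient feedback and the lower bounds for full information.

\emph{Upper bounds.} The bound on $V$ is Theorem~\ref{thm:upper}. For $W$, apply that theorem with the minimizing budget $S'$, and note that $S'+\Delta(S')\ge4\sqrt T$ by \eqref{eq:Irange}.

\emph{The term $\sqrt T$.} For the linear losses $\ip{\xi_t}{x-x_0}$, every learner has expected loss zero. Some point of $\cK$ has loss $-\sqrt T/(2L)$. Hence both $V(T,S)$ and $W(T)$ are at least $\sqrt T/(2L)$.

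\emph{Budgets.} Put $c=\varepsilon^2/(4L^2)$. Proposition~\ref{prop:lower} gives $V(T,S)\ge c\Delta(S)/2-\sqrt T/(2L)$. Averaging this with the previous bound gives $V(T,S)\ge c\Delta(S)/4$. As $c/8\ge2^{-23}L^{-2}$, the claim follows.

\emph{Unit costs.} Let $S$ be the largest integer in $[T]$ with $\Delta(S)\ge S$. It exists because $\Delta(1)\ge4T$. Then $\min_{S'}\{S'+\Delta(S')\}\le9S$: take $S'=S+1$ if $S<T$, and otherwise take $S'=T$ and use \eqref{eq:Irange}. Multiply the losses of Proposition~\ref{prop:lower} by $S/\Delta(S)\le1$. They remain in $\cF_\omega$, and
\[
\E\,\Reg_T+\E N_T\ge c\bigl(S-\tfrac12\E N_T\bigr)+\E N_T-\frac{\sqrt T}{2L}\ge cS-\frac{\sqrt T}{2L}.
\]
Averaging again gives $W(T)\ge cS/2$, and $c/18\ge2^{-23}L^{-2}$.
\end{proof}

\section{Losses and domains that are not smooth}

We now prove Theorem~\ref{thm:cuts}. Without smoothness, a probe may cross a kink of the loss and lose money. A second subgradient of the same loss identifies the kink. The learner can then discount the comparators that lie beyond it, and this progress pays for the failed probe.

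\subsection{The algorithm}
As before, we may assume $S\ge4$, and we use the same blocks of length $h$. With $C$ from \eqref{eq:logconcave}, put
\[
D=\sqrt{d\log(eT)},\qquad
\eta=\min\Bigl\{\frac1{8C^2},\frac{hD}{\sqrt T}\Bigr\},\qquad
c=4C\eta\le\frac1{2C}.
\]
Let $\mu_0$ be the distribution on $\cK$ with density proportional to $e^{-D^2\|u\|^2/2}$. The learner keeps a convex function $Z$, initially zero. At the start of a block, let $x$ and $\Sigma$ be the mean and covariance of $\mu\propto e^{-Z}\mu_0$, and write $g_t=\nabla f_t(x)$ and $\bar g$ as before. The learner chooses one of two options with equal probability.
\begin{enumerate}
\item \emph{Update.} Play $x$ throughout, and add $\eta D\ip{\bar g}{u-x}$ to $Z(u)$.
\item \emph{Probe.} Draw two rounds $s,t$ of the block independently and uniformly. Play $x$ through round $s$, and $y_s=x-cD\Sigma g_s$ afterwards. If $t>s$, also query $g_t$ in round $t$, set $w_{st}=\nabla f_t(y_s)-g_t$, and add $\eta D\ip{w_{st}}{u-y_s}_+$ to $Z(u)$.
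\end{enumerate}
Each block uses at most two switches and one additional subgradient, and $Z$ remains convex.

By Section~\ref{sec:background}, $\|v\|_\Sigma\le\|v\|/D$ for every $v$. Hence
\begin{equation}\label{eq:feasible}
\ip v{y_s-x}\le c\|v\|_\Sigma .
\end{equation}
On the other hand, \eqref{eq:logconcave} gives $\max_{u\in\cK}\ip v{u-x}\ge\|v\|_\Sigma/C$. No hyperplane can therefore separate $y_s$ from $\cK$, so $y_s\in\cK$.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
We use the potential $Y=\frac{2h}{\eta D}\log\int e^{-Z}d\mu_0$, which starts at zero. Primes denote values after the current block. Put $\sigma=h^{-2}\sum_{s<t}\|w_{st}\|_\Sigma$.

\emph{The learner's loss.} For $t>s$, convexity and \eqref{eq:feasible} give
\[
f_t(y_s)-f_t(x)\le\ip{g_t+w_{st}}{y_s-x}\le-cD\ip{g_s}{g_t}_\Sigma+c\|w_{st}\|_\Sigma .
\]
Moreover, $2\sum_{s<t}\ip{g_s}{g_t}_\Sigma\ge h^2\|\bar g\|_\Sigma^2-h/D^2$. Averaging over the option and over $s$ yields
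\begin{equation}\label{eq:cutloss}
\E_b\sum_t\bigl(f_t(x_t)-f_t(x)\bigr)\le-C\eta Dh\|\bar g\|_\Sigma^2+\frac{C\eta}D+\frac{h\sigma}{4C}.
\end{equation}

\emph{The potential.} Let $U\sim\mu$. For an update, \eqref{eq:logconcave} gives
$\log\E e^{-\eta D\ip{\bar g}{U-x}}\le C\eta^2D^2\|\bar g\|_\Sigma^2$.
For a probe with $t>s$, let $w=w_{st}$ and $Q=\ip w{U-y_s}_+$. By \eqref{eq:logconcave} and \eqref{eq:feasible}, $\E Q\ge\|w\|_\Sigma/(2C)$. Subgradients are monotone, so $\ip w{y_s-x}\ge0$ and $\E Q^2\le\|w\|_\Sigma^2\le2\|w\|_\Sigma/D$. Since $Q\ge0$,
\[
\log\E e^{-\eta DQ}\le-\eta D\,\E Q+\tfrac12\eta^2D^2\,\E Q^2\le-\frac{\eta D}{4C}\|w\|_\Sigma .
\]
Therefore $\E_b[Y'-Y]\le C\eta Dh\|\bar g\|_\Sigma^2-h\sigma/(4C)$. Adding \eqref{eq:cutloss} gives
\begin{equation}\label{eq:cutblock}
\E_b\Bigl[\sum_t\bigl(f_t(x_t)-f_t(x)\bigr)+Y'-Y\Bigr]\le\frac{C\eta}D .
\end{equation}

\emph{The comparator.} For $u\in\cK$, two subgradient inequalities show that
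\[
f_t(u)\ge f_t(y_s)+\ip{\nabla f_t(y_s)}{u-y_s}\ge f_t(x)+\ip{g_t}{u-x}+\ip{w_{st}}{u-y_s}.
\]
The bound on $f_t(u)$ also holds without the last term, hence with its positive part. It follows that
\[
\frac{2h}{\eta D}\,\E_b[Z'(u)-Z(u)]\le\sum_t\bigl(f_t(u)-f_t(x)\bigr).
\]
Let $u^\star$ minimize the total loss, and let $\pi$ be uniform on $(1-1/T)u^\star+\cK/T$. Every point of this set has total loss within $2$ of the minimum, and $d\pi/d\mu_0\le T^de^{D^2/2}\le e^{2D^2}$. Jensen's inequality gives $\log\int e^{-Z}d\mu_0\ge-\int Z\,d\pi-2D^2$. Writing $\bar x_t$ for the mean $x$ in the block of round $t$, we conclude that the final potential satisfies
\[
\E Y\ge\E\sum_{t=1}^T\bigl(f_t(\bar x_t)-f_t(u^\star)\bigr)-2-\frac{4hD}\eta .
\]
Summing \eqref{eq:cutblock} over the at most $3T/h$ blocks now gives
\[
\Reg_T\le\frac{4hD}\eta+\frac{3C\eta T}{hD}+2=O\bigl(\sqrt T+hD\bigr).\qedhere
\]
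\end{proof}

We do not know whether the additional subgradients can be removed while keeping the factor $\sqrt d$. They are not used in Theorem~\ref{thm:char}.

\appendix
\section{Proof of the local geometry lemma}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
\emph{The anchor is interior.} Suppose that $s=0$. Moving a fraction $\delta$ of the way from $x$ to $x_0$ creates slack at least $\delta$. This lowers $\phi(-F)$ by at least $\delta\log(1/\delta)$ and changes the other terms of the objective by $O(\delta)$, contradicting optimality. Hence $s>0$, the point $x$ is interior, and
\[
\theta=\nabla\psi(x)=x-\phi'(s)\nn .
\]
The eigenvalues of $A$ lie in $[0,1]$, which gives $\|Av\|\le\|v\|_A\le\|v\|$. Part (i) follows from the definition of $\Phi$ and from $-2\le\psi\le\frac12$.

\emph{Identities for the metric.} Put $\lambda=-\ip\nn v/(s+\|\nn\|^2)$. Direct calculation gives
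\begin{equation}\label{eq:identities}
Av=v+\lambda\nn,\qquad\ip\nn{Av}=-\lambda s,\qquad\|v\|_A^2=\|Av\|^2+s\lambda^2 .
\end{equation}
By convexity, $-1=F(x_0)\ge-s-2\|\nn\|$. So either $\|\nn\|\ge\frac14$, or $\|\nn\|<\frac14$ and $s\ge\frac12$. In both cases $|\lambda|\le4\|v\|\le1$.

\emph{Part (ii).} Let $y\in\cK$ have slack $s'=-F(y)$. Convexity of $F$ gives $s'-s\le-\ip\nn{y-x}$. From $s'\log(s'/s)-s'\ge\lambda s'-se^\lambda$ and $e^\lambda\le1+\lambda+\lambda^2$, we obtain
\[
\phi(s')-\phi(s)\ge(\phi'(s)+\lambda)(s'-s)-s\lambda^2
\ge-(\phi'(s)+\lambda)\ip\nn{y-x}-s\lambda^2 .
\]
The second step uses $\phi'(s)+\lambda=\log s-1+\lambda\le0$. Substituting the expression for $\theta$ gives
\[
\psi(y)-\psi(x)-\ip\theta{y-x}\ge\tfrac12\|y-x\|^2-\lambda\ip\nn{y-x}-s\lambda^2 .
\]
Together with \eqref{eq:identities}, this yields
\begin{align*}
\ip{\theta+v}y-\psi(y)
&\le\Phi(\theta)+\ip vx+\ip{Av}{y-x}-\tfrac12\|y-x\|^2+s\lambda^2\\
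&\le\Phi(\theta)+\ip vx+\|v\|_A^2 .
\end{align*}
Maximizing over $y$ proves (ii).

\emph{Part (iii).} Let $z=Av$ and $\delta=L\|z\|\,\omega(\|z\|)$. Since $x+z\in2\B$, the regularity of $F$ and \eqref{eq:identities} give
\[
F(x+z)\le-s+\ip\nn z+\delta=-(1+\lambda)s+\delta\le\delta .
\]
By convexity, the point $(x+z+\delta x_0)/(1+\delta)$ lies in $\cK$, and its distance from $x+z$ is at most $3\delta$. Thus $y=\Pi(x+z)$ satisfies $\|y-x-z\|\le3\delta$. Projections are nonexpansive, so also $\|y-x\|\le\|z\|$. Now \eqref{eq:upper} and $\|\nabla f(x)\|\le1$ give
\[
f(y)\le f(x)+\ip{\nabla f(x)}z+3\delta+\|z\|\,\omega(\|z\|)\le f(x)+\ip{\nabla f(x)}v_A+4\delta .\qedhere
\]
\end{proof}

\end{document}
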